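\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,parskip}
\usepackage{natbib}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{condition}{Condition}[section]
\newcommand{\pr}{\operatorname{pr}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\expit}{\operatorname{expit}}
\newcommand{\ESS}{\mathrm{ESS}}
\newcommand{\tr}{^{\mathrm T}}

\title{How far a scan reaches under nonignorable missingness:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When an outcome is missing not at random, a confidence set for the outcome coefficient of a logistic response model can be found by scanning that coefficient. The scan must stop once the inverse weights leave too small an effective sample. B\"ucker (2026) showed that the stopping point grows like $(\log n/v)^{1/2}$, whatever the relevance of the shadow variable, if the tilted variance converges to $v\in(0,\infty)$ and the covariate term of the tilt is negligible. We give a simpler proof. It squares the weight, applies l'H\^opital's rule to a cumulant generating function $K$, and inverts a parabola; no integral representation is needed. Convergence of the variance is used only through $K(t)\sim vt^2/2$, and when the covariate term is negligible this weaker condition is also necessary. Negligibility, which the original argument takes as given, follows from H\"older's inequality if the covariate coefficients are bounded and the covariates have all exponential moments. Examples show that bounded coefficients alone are not enough, and that the accompanying floating-point ceiling holds asymptotically but not as an exact inequality.

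\medskip
\noindent\textbf{Keywords:} Cumulant generating function $\cdot$ Effective sample size $\cdot$ Exponential tilt $\cdot$ Missing not at random $\cdot$ Shadow variable.
\end{abstract}

\section{Introduction}\label{sec-intro}

Suppose that the chance of recording an outcome $Y$ depends on its value, through a logistic model with coefficient $\gamma_Y$. A shadow variable, related to $Y$ but absent from the response model, can identify $\gamma_Y$. If the relation is weak, valid confidence sets must often be unbounded \citep{Dufour1997}, and they are computed by testing one value of $\gamma_Y$ after another. Each test uses inverse probability weights, and these degenerate as $|\gamma_Y|$ grows.

The central result of \citet{Buecker2026}, Theorem~4.1 there, says how far such a scan can go. If the tilted variance converges to a positive limit and the covariate term can be neglected, the effective sample size falls to a fixed threshold at a value of $|\gamma_Y|$ of order $(\log n)^{1/2}$. The constant is explicit and does not involve the relevance of the shadow variable. The proof draws on six earlier statements. Its analytic core is an integral representation of the logarithm of a second-moment ratio in terms of two tilted variances, followed by a rescaling and dominated convergence.

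That core can be removed. The logarithm of the ratio is $K(2T)-2K(T)$, where $K$ is a cumulant generating function and $T=|\gamma_Y|$, and there is no need to study this difference as a whole. Each term is asymptotically quadratic, and the two do not cancel:
\[
  \tfrac12v(2T)^2-2\cdot\tfrac12vT^2=vT^2 .
\]
The resulting proof takes three short paragraphs and invokes none of the original lemmas.

It also gives more. It locates both the first and the last crossing of the threshold, and it works under a weaker hypothesis, which is necessary when the covariate term is negligible. Two points in the original statement do need qualification. The covariate term is not always negligible when its coefficient is bounded, so we keep negligibility as a condition and prove a sufficient criterion for it. And the floating-point ceiling requires a factor $1+o(1)$. Both qualifications are forced by counterexamples.

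Section~\ref{sec-model} fixes the model and Section~\ref{sec-reach} contains the proof. Nothing later is needed for it. Section~\ref{sec-sharp} examines the conditions, and Section~\ref{sec-atom} gives a brief proof of the companion dichotomy between saturation and divergence, for a fixed covariate term.

\section{Model and conditions}\label{sec-model}

\subsection{The weights and the curve}

Let $R$ indicate that $Y$ is observed, let $X$ be a vector of covariates, and put $\pi_0=\pr(R=1\mid X,Y)$, $p=\pr(R=1)$ and $q=1-p$. The working response probability and the weight are
\[
  \pi_\gamma=\expit(\gamma_0+w),\qquad w=\gamma_X\tr X+\gamma_YY,\qquad \omega=R/\pi_\gamma ,
\]
where $\expit(u)=(1+e^{-u})^{-1}$. The shadow variable is $Z=\rho S+(1-\rho^2)^{1/2}\nu$, with $S$ a signal for the outcome and $\nu$ independent noise. Changing its relevance $\rho$ leaves the law of $(X,Y,R)$ unchanged.

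At each value of $\gamma_Y$ the scan determines $(\gamma_0,\gamma_X)$ from
\begin{equation}\label{eq-curve}
  E(\omega)=1,\qquad E\{(\omega-1)X\}=0 .
\end{equation}
The solutions form the \emph{identified curve}. We follow one branch, $\gamma_Y=-T$ or $\gamma_Y=T$ for $T\ge0$; a two-sided scan is handled one branch at a time. The proof uses only the first equation in (\ref{eq-curve}). It therefore also covers paths on which $\gamma_X$ is held fixed, as in the numerical work of \citet[Section~4.5]{Buecker2026}.

The two quantities of interest are
\[
  \ESS(T)=\frac{n}{E(\omega^2)},\qquad
  \Lambda(T)=\frac{E(Re^{-2w})}{\{E(Re^{-w})\}^2}.
\]
The first is the population form of the effective sample size $(\sum_i\omega_i)^2/\sum_i\omega_i^2$ of \citet{Kish1965}; at fixed $T$ the ratio of the two tends to one by the law of large numbers. The second is B\"ucker's tilt functional, written with $R$ in place of its conditional mean $\pi_0$. As in the original theorem, all statements concern these population quantities.

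\subsection{Conditions}

Split the exponent into a part proportional to $T$ and a remainder, and define $K$ by
\[
  -w=TW+U_T,\qquad K(t)=\log E(Re^{tW}),
\]
where $W$ is a fixed function of $(X,Y)$. The usual choice is $W=\pm Y$, with covariate term $U_T=-\gamma_X\tr X$. If $K$ is finite on $[0,\infty)$, it is continuous there and smooth on $(0,\infty)$. Its second derivative $K''(t)$ is the variance of $W$ under the respondents' law tilted by $e^{tW}$. Throughout, $o(T^2)$ denotes a function that is bounded on bounded intervals and whose ratio to $T^2$ tends to zero.

\begin{condition}[Overlap and moments]\label{c-basic}
$0<p<1$, and $E(Re^{-2w})<\infty$ for every $T\ge0$.
\end{condition}

\begin{condition}[Tilted variance]\label{c-var}
$K$ is finite on $[0,\infty)$, and $K''(t)\to v\in(0,\infty)$ as $t\to\infty$.
\end{condition}

\begin{condition}[Covariate term]\label{c-cov}
At least one of the following holds.

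(a) The term is negligible: deleting $U_T$ changes $\log\Lambda(T)$ by $o(T^2)$. That is,
\[
  \log\Lambda(T)=K(2T)-2K(T)+o(T^2).
\]
(b) For every $c>0$, $\sup_TE(Re^{c|U_T|})<\infty$.
\end{condition}

Condition~\ref{c-basic} follows from Conditions~3.1 and~3.2 of \citet{Buecker2026}, and Condition~\ref{c-var} is the hypothesis of Proposition~4.2 there. That proposition is proved for a pure scaling, $U_T=0$, where (a) is trivial. It is carried over to the curve on the premise that $\gamma_X$ contributes a relative error of order $1/T$, which is a stronger form of (a). Alternative (b) makes that premise unnecessary. It holds whenever $\gamma_X$ is bounded and $X$ has all exponential moments, for instance if $X$ is bounded or Gaussian.

\section{The reach of the scan}\label{sec-reach}

\subsection{Earlier work}

Second-moment ratios such as $\Lambda$ are the standard measure of the cost of importance sampling \citep{Agapiou2017}, and their form in an exponential family is given by \citet{NielsenNock2014}. \citet{ChatterjeeDiaconis2018} determine the required sample size in terms of Kullback--Leibler divergence, and \citet{Iyer2025} study how it grows with an exponential tilt. Closest in method is \citet{BenArous2005}, where the growth of the cumulant generating function alone sets the critical sample sizes for sums of random exponentials. We take that point of view from them, but use none of their results.

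The theorem below is due to \citet{Buecker2026}, apart from the refinements noted in Section~\ref{sec-intro}. So is the idea of expanding the square in its first step. The other tool is l'H\^opital's rule, in the form that $f'/g'\to A$, $g'\ne0$ and $g\to\infty$ imply $f/g\to A$ \citep[Theorem~5.13]{Rudin1976}.

\subsection{The theorem}

\begin{theorem}[Reach]\label{thm-reach}
Assume Conditions~\ref{c-basic}--\ref{c-cov}.

(i) $E(\omega^2)=p+2q+q^2\Lambda(T)$, and $\log\Lambda(T)=vT^2+o(T^2)$.

(ii) For fixed $m>0$, as $n\to\infty$, both $\inf\{T:\ESS(T)<m\}$ and $\sup\{T:\ESS(T)\ge m\}$ equal
\begin{equation}\label{eq-reach}
  \left[\frac{\log(n/m)-2\log q}{v}\right]^{1/2}\{1+o(1)\}.
\end{equation}

(iii) If $D$ is the largest representable number, the requirement $\Lambda(T)\le D$ imposes a finite ceiling on $T$ that does not depend on $n$. The ceiling is $(\log D/v)^{1/2}\{1+o(1)\}$ as $D\to\infty$.

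(iv) None of these quantities depends on $\rho$.

The conclusions remain true if the convergence of $K''$ in Condition~\ref{c-var} is weakened to
\begin{equation}\label{eq-K}
  K(t)=\tfrac12vt^2+o(t^2).
\end{equation}
\end{theorem}

\begin{proof}
\emph{Square.} We have $\omega=R+Re^{-\gamma_0-w}$. The second term has mean $1-p=q$. Being a multiple of $Re^{-w}$, it then has second moment $q^2\Lambda$. Since $R^2=R$, it follows that $E(\omega^2)=p+2q+q^2\Lambda$.

\emph{Double.} L'H\^opital's rule, applied twice to $K(t)/t^2$, gives (\ref{eq-K}). Hence $K(2T)-2K(T)=vT^2+o(T^2)$. Under Condition~\ref{c-cov}(a) this completes (i); under (b), Lemma~\ref{lem-holder} below does so.

\emph{Invert.} By (i), for each $\epsilon\in(0,v)$ there is a $C$ with $|\log\Lambda(T)-vT^2|\le\epsilon T^2+C$ for all $T\ge0$. So the inequality $\log\Lambda(T)\le\ell$ holds if $T^2\le(\ell-C)/(v+\epsilon)$ and fails if $T^2>(\ell+C)/(v-\epsilon)$. Its first failure and its last success therefore both occur at $(\ell/v)^{1/2}\{1+o(1)\}$ as $\ell\to\infty$. Taking $\ell=\log D$ gives (iii). By (i), $\ESS(T)\ge m$ is the same inequality with
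\[
  \ell=\ell_n:=\log(n/m-1-q)-2\log q ,
\]
which gives (ii). Only the law of $(X,Y,R)$ has entered, whence (iv).
\end{proof}

\subsection{The covariate term}

At this point the original theorem has been recovered from the premises of the original proof. The next lemma supplies a step that the original proof omits. It is a familiar use of H\"older's inequality in logarithmic asymptotics.

\begin{lemma}[The covariate term is negligible]\label{lem-holder}
If $K$ is finite on $[0,\infty)$ and satisfies (\ref{eq-K}), then Condition~\ref{c-cov}(b) implies $\log\Lambda(T)=vT^2+o(T^2)$.
\end{lemma}

\begin{proof}
Write $\|f\|_r=\{E(R|f|^r)\}^{1/r}$ and let $0<a<k<b$. By (b), every such norm of $e^{\pm U_T}$ is bounded in $T$. H\"older's inequality, applied to $e^{TW}=e^{-w}e^{-U_T}$ and to $e^{-w}=e^{TW}e^{U_T}$, therefore gives a constant $C$, free of $T$, with
\[
  C^{-1}\|e^{TW}\|_a\le\|e^{-w}\|_k\le C\,\|e^{TW}\|_b .
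\]
By (\ref{eq-K}), $\log\|e^{TW}\|_r=K(rT)/r=\tfrac12rvT^2+o(T^2)$. Letting $a$ and $b$ tend to $k$ shows that $\log\|e^{-w}\|_k=\tfrac12kvT^2+o(T^2)$. Now use $\Lambda=(\|e^{-w}\|_2/\|e^{-w}\|_1)^2$.
\end{proof}

\section{What the conditions are for}\label{sec-sharp}

\subsection{A converse}

The proof can be run backwards, so there is no slack in (\ref{eq-K}) or in Condition~\ref{c-cov}(a).

\begin{proposition}[Any two imply the third]\label{prp-converse}
Assume Condition~\ref{c-basic}, let $K$ be finite on $[0,\infty)$, and fix $v\in(0,\infty)$ and $m>0$. Any two of the following imply the third: the expansion (\ref{eq-K}); Condition~\ref{c-cov}(a); conclusion (ii) of Theorem~\ref{thm-reach}.
\end{proposition}

\begin{proof}
In view of the theorem we may suppose that (ii) holds. For $\epsilon\in(0,1)$ and all large $n$, we then have $\log\Lambda(T)\le\ell_n$ when $vT^2\le(1-\epsilon)\ell_n$, and $\log\Lambda(T)>\ell_n$ when $vT^2\ge(1+\epsilon)\ell_n$. Since $\ell_n\uparrow\infty$, $\ell_{n+1}/\ell_n\to1$ and $\Lambda\ge1$, it follows that $\log\Lambda(T)=vT^2+o(T^2)$. If (\ref{eq-K}) holds, this is (a).

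If instead (a) holds, then $d(T)=K(T)/T^2-v/2$ satisfies $d(2T)=d(T)/2+o(1)$. The maximum $d_j$ of $|d|$ on $[2^j,2^{j+1}]$ is finite and obeys $d_{j+1}\le d_j/2+o(1)$. Thus $d_j\to0$, which is (\ref{eq-K}).
\end{proof}

The expansion (\ref{eq-K}) is strictly weaker than convergence of the tilted variance. Among respondents, let $W$ take each integer value $j$ with probability proportional to $e^{-j^2/2}$. Then $K(t)-t^2/2$ is a constant plus $\log\sum_je^{-(j-t)^2/2}$. The sum has period one, and it is not constant because its first Fourier coefficient is $(2\pi)^{1/2}e^{-2\pi^2}$. So (\ref{eq-K}) holds with $v=1$, while $K''$ is periodic and has no limit.

\subsection{Two qualifications of the original statement}

\citet{Buecker2026} justifies neglecting the covariate term by the boundedness of $\gamma_X$. Something more is needed.

\begin{proposition}[A bounded coefficient is not enough]\label{prp-counter}
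There is a model with logistic $\pi_0$ in which $\gamma_X$ is constant along the identified curve and Conditions~\ref{c-basic} and~\ref{c-var} hold with $W=Y$ and $v=2$, yet $\Lambda(T)=(2/p)e^{3T^2}$.
\end{proposition}

\begin{proof}
Write $E_0$ for expectation given $R=0$. Under that law let $Y\sim N(0,1)$ and $X\mid Y\sim N(0,Y^2)$. With $c=2^{-1/2}$ we have $E_0(e^{\pm cX}\mid Y)=e^{Y^2/4}$ and $E_0(e^{cX})=1/c$. Give the respondents' law the density $ce^{cX}$ relative to this one. By Bayes' rule $\pi_0$ is logistic. Among respondents $Y\sim N(0,2)$, so $K''\equiv2$.

Take $\gamma_Y=-T$ and $\gamma_X=c$. Then $E(RXe^{-w})=pcE_0(Xe^{TY})=0=E\{(1-R)X\}$, so the second equation in (\ref{eq-curve}) holds, and the first fixes $\gamma_0$. Finally,
\[
  E(Re^{-w})=pc\,e^{T^2/2},\qquad
  E(Re^{-2w})=pc\,E_0(e^{Y^2/4+2TY})=p\,e^{4T^2}. \qedhere
\]
\end{proof}

In this model the reach is asymptotic to $(\log n/3)^{1/2}$, whereas (\ref{eq-reach}) would give $(\log n/2)^{1/2}$.

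The second point concerns the ceiling. In double precision $\log D\doteq709.78$, and the original theorem prints the bound as $|\gamma_Y|\le(709.78/v)^{1/2}$, with no error term. This is exact if $U_T=0$ and $K''\ge v$ throughout, since convexity of $K(t)-vt^2/2$ then gives $\log\Lambda(T)\ge vT^2-\log p$.

A limit at infinity cannot deliver it in general. Take no covariates and $\pi_0=1/2$, and let $W=Y$ be standard normal with probability $\epsilon$ and zero otherwise. Then $K''(t)=h+t^2h(1-h)$ with $h=\epsilon e^{t^2/2}/(1-\epsilon+\epsilon e^{t^2/2})$, so $v=1$ for every $\epsilon>0$. But at any fixed $T$, for example $T=27>709.78^{1/2}$, we have $\Lambda(T)\to2$ as $\epsilon\to0$. Hence the factor $1+o(1)$ in Theorem~\ref{thm-reach}(iii) cannot be dropped.

\subsection{The Gaussian design}

The freedom to choose $W$ matters even in the most familiar model, because there $\gamma_X$ is unbounded along the curve whenever $X$ predicts $Y$.

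\begin{corollary}[Gaussian design]\label{cor-gauss}
Let $Y=b_0+b\tr X+\sigma\varepsilon$, with $G=(X,\varepsilon)$ standard normal and $\sigma>0$, and let $\pi_0$ be logistic in $(X,Y)$. Along the identified curve $\gamma_X=-\gamma_Yb+O(1)$, and the conclusions of Theorem~\ref{thm-reach} hold with $v=\sigma^2$. On a path with $\gamma_X$ held fixed they hold with $v=\var(Y)$.
\end{corollary}

\begin{proof}
Regard $\pi_0$ as a function of $G$; its logarithm is Lipschitz. Completing the square gives
\[
  F(\theta):=\log E(Re^{\theta\tr G})=\tfrac12|\theta|^2+\log E\{\pi_0(G+\theta)\},
\]
and the last term is Lipschitz in $\theta$. Up to an additive constant, $-w=\theta\tr G$ with $\theta=(u,-\gamma_Y\sigma)$ and $u=-\gamma_X-\gamma_Yb$. Given the first equation in (\ref{eq-curve}), the second reads $\nabla_uF(\theta)=E(X\mid R=0)$. It has exactly one solution, since $F$ is strictly convex and grows quadratically. That solution is bounded in $T$, since $\nabla_uF-u$ is bounded.

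Now take $W=\pm(Y-b\tr X)$ and $U_T=u\tr X$. Condition~\ref{c-cov}(b) holds, and the display gives (\ref{eq-K}) with $v=\sigma^2$. For fixed $\gamma_X$, take $W=\pm Y$ instead.
\end{proof}

The value $v=\var(Y)$ in \citet[Section~4.5]{Buecker2026} thus belongs to the path with $\gamma_X$ fixed. On the curve itself the reach is asymptotically longer, by the factor $\{\var(Y)\}^{1/2}/\sigma$.

\section{Saturation or divergence}\label{sec-atom}

The companion to the reach theorem says that $\Lambda$ saturates when $W$ has an atom at its upper endpoint and diverges otherwise. \citet[Corollary~3.5]{Buecker2026} proves divergence by Watson's lemma, for densities that behave like a power at a finite endpoint, and obtains a rate. If the rate is not wanted, the usual second-moment argument covers every atomless endpoint.

\begin{proposition}[Dichotomy]\label{prp-atom}
Assume Condition~\ref{c-basic} and that $U_T=U$ does not vary with $T$. Let $M\le\infty$ be the essential supremum of $W$ among respondents. If $\pr(R=1,W=M)>0$, then $\Lambda(T)\to A_2/A_1^2<\infty$, where $A_k=E\{Re^{kU}\mathbf 1(W=M)\}$. Otherwise $\Lambda(T)\to\infty$.
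\end{proposition}

\begin{proof}
Condition~\ref{c-basic} at $T=0$ gives $E(Re^{2U})<\infty$. With an atom, $e^{-kTM}E(Re^{-kw})\to A_k$ for $k=1,2$ by dominated convergence.

Without one, fix $x<M$. The part of $e^{-Tx}E(Re^{-w})$ coming from $\{W\le x\}$ is at most $E(Re^U)$, while the part from $\{W>x\}$ tends to infinity. By the Cauchy--Schwarz inequality,
\[
  E(Re^{-w})\sim E\{Re^{-w}\mathbf 1(W>x)\}\le\{\pr(R=1,W>x)\,E(Re^{-2w})\}^{1/2}.
\]
So $\limsup_T1/\Lambda(T)\le\pr(R=1,W>x)$, which tends to zero as $x\uparrow M$.
\end{proof}

\section{Discussion}

Once the covariate term is negligible, the reach theorem is equivalent to the single expansion $K(t)\sim vt^2/2$. Convergence of the tilted variance is one way to obtain that expansion, and nothing else about the variance is used. This is why the integral representation can be dispensed with, and why the integer-valued example of Section~\ref{sec-sharp} is covered although its tilted variance oscillates.

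The results concern the population effective sample size. They say nothing about its empirical counterpart when $T$ grows with $n$, for which \citet{Buecker2026} reports a longer reach in simulations. That paper's analysis of the estimator that avoids inverse weights is logically separate and has not been treated here.

\end{document}
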